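# A Square-Root Law for Truncated Iteratively Reweighted Least Squares in Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively reweighted least squares (IRLS) for robust regression caps its weights at a truncation level $M_t$. Fast global convergence is known when this level is raised by a carefully designed rule. We ask what happens under an arbitrary schedule and find a square-root law. Started at distance $R$ from the gold model, IRLS halves its error, in the worst case, when $\sum_t M_t^{-1/2}$ reaches $\sqrt R$. Our upper and lower bounds match up to logarithmic factors. They hold for sub-Gaussian designs with a small-ball property, for every corruption fraction below $1/2$, and for horizons up to about $n/d$. A fixed truncation $M$ therefore costs $\tilde\Theta(\sqrt{MR})$ iterations, where the standard analysis gives $O(MR)$, and the schedules $M_t\propto t^\beta$ have a phase transition at $\beta=2$. The upper bound rests on an *amortized* form of weighted strong smoothness. The lower bound plants a chain of fake models on the trajectory of the algorithm.

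## 1 Introduction

Let $w^*\in\mathbb R^d$ be a hidden gold model that generates responses $y_i=\langle x_i,w^*\rangle$ for $n$ covariates, and let an adversary overwrite a fraction $\alpha$ of these responses. IRLS looks for $w^*$ by solving a sequence of weighted least squares problems. At iteration $t$, each point is weighted by the inverse of its absolute residual, capped at a truncation level $M_t$. Once we commit to a schedule $M_0,M_1,\dots$, for how long can the adversary keep IRLS away from $w^*$?

The question is prompted by the work of Mukhoty, Gopakumar, Jain and Kar [14]. They argue that a small $M$ limits accuracy, while a large $M$ lets the adversary capture IRLS with a *fake model* that fits all the corrupted points. Their algorithm STIR avoids both problems by raising $M$ in stages, and reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations. Their evidence that staging is needed consists of this example and of experiments. Meanwhile, a fixed truncation remains the most common choice in practice. Peng, Kümmerle and Vidal [15, §2.2, §3.2] note that the proofs of global linear convergence do not cover it.

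### 1.1 Our Contributions

We determine the worst-case halving time of every nondecreasing schedule up to logarithmic factors, as long as this time is below about $n/d$. The answer has two sides.

- **IRLS is quadratically faster than the standard analysis indicates.** This requires no momentum and no change to the algorithm. The underlying inequality holds for all response vectors at once (Theorems 1 and 2).
- **No fixed truncation matches staging.** The best fixed $M$ needs $\tilde\Theta(\sqrt{R/\epsilon})$ iterations to reach accuracy $\epsilon$, exponentially more than STIR (Theorem 3 and Corollary 4).

**Table 1.** Worst-case number of iterations to halve an initial error $R$, under the conditions of §7. The middle column is what the usual descent inequality (5) gives in the same model.

| Truncation | Standard analysis | This paper |
|---|---|---|
| Fixed $M$ | $O(MR)$ | $\tilde\Theta(\sqrt{MR})$ |
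| $M_0(t+1)^\beta$, $\beta<1$ | $O((M_0R)^{1/(1-\beta)})$ | $\tilde\Theta((M_0R)^{1/(2-\beta)})$ |
| $M_0(t+1)^\beta$, $1<\beta<2$ | no bound | $\tilde\Theta((M_0R)^{1/(2-\beta)})$ |
| $M_0(t+1)^\beta$, $\beta>2$ | no bound | $\tilde\Omega(n/d)$ |
| Rule of Daubechies et al. [8] | $O(n)$ | $\tilde\Theta(\sqrt n)$ |

## 2 Related Work

Earlier work bears on both sides of our result, and we discuss each in turn.

**Upper Bounds for IRLS:** With fixed smoothing, IRLS is a majorization-minimization method for a smooth convex loss, and its convergence is classical [2, 4, 17]. The general iteration bounds from this theory grow linearly in $M$. Faster rates are known for particular update rules. These include the stagewise rule of [14], the residual-based rules of [8, 13, 15], and a graduated non-convex scheme [16]. For the rule of [8], the published linear rate is local. For the rule of [13], the analysis in [15] gives $O(n\log(1/\epsilon))$ iterations globally. The algorithms of [5, 9] amortize the cost of bad iterations, as we do, but they modify the weight update to achieve this.

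**Failures and Slowdowns:** It has been known since Kuhn [11] that untruncated reweighting can get stuck once a residual vanishes. See [1, 18] for failures in $\ell_1$ minimization. Kümmerle et al. [13] demonstrate numerically an initialization that makes the first step slow, and [12] proves a one-step lower bound for a matrix version of IRLS. Our lower bound repeats the one-step trap of [11, 13, 14] at every iteration of a run. We know of no earlier lower bound on the iteration count of truncated IRLS under a random design.

## 3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ for the covariate matrix, and $X_V$ for its columns indexed by $V\subseteq[n]$. The residuals of a model $w$ are $r_i(w)=\langle x_i,w\rangle-y_i$.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on the parameters $K,\alpha,\beta$ introduced below. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide logarithmic factors.

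## 4 Problem Formulation

The covariates are i.i.d. copies of a vector $x$ with $\mathbb E\,xx^\top=I$. For some $K\ge1$, all unit vectors $v$ and all $a>0$, we assume

$$\|\langle x,v\rangle\|_{\psi_2}\le K,\qquad \mathbb P(|\langle x,v\rangle|\le a)\le Ka. \tag{1}$$

Standard Gaussians satisfy (1). The second condition, the small-ball property, is not assumed in [14].

**Noise Model:** The responses are $y=X^\top w^*+b+\xi$. The corruption $b$ is supported in a set $B$ of size $\alpha n$, where $0<\alpha<1/2$, and we put $G=[n]\setminus B$. The dense noise $\xi$ is arbitrary, and $\nu=\|\xi\|_1/n$.

**Adversary Model:** We use the partially adaptive adversary of [14]. The set $B$ is fixed before the covariates are drawn. The values of $b$ may depend on everything else, including the initialization and the schedule.

An integer $T\ge2$ is an *admissible horizon* if $n\ge C_0\,dT\log T$, where $C_0$ is a large enough constant. For such $T$, "with high probability" means with probability at least $1-e^{-cn/T}$ over $X$.

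The weighted covariance matrix that IRLS forms at $w$ with truncation $1/\delta$ is

$$H_\delta(w)=\frac1n\sum_{i=1}^n\frac{x_ix_i^\top}{\max\{|r_i(w)|,\delta\}}.$$

Weighted strong smoothness [14] bounds its largest eigenvalue by $O(1/\delta)$, and this is tight at a fake model. The following property says that it cannot be tight at many well-separated models.

**Definition 1 (AWSS).** The matrix $X$ has *amortized weighted strong smoothness* at level $A$ up to horizon $T$ if the following holds. For all $y\in\mathbb R^n$, all $\delta,\tau>0$, all $k\le T$, and all models $w_1,\dots,w_k$ with

$$\|w_a-w_b\|\ge|a-b|\,\tau-\delta\quad\text{for all }a,b, \tag{2}$$

we have

$$\sum_{a=1}^k\lambda_{\max}(H_\delta(w_a))\le\frac{A^2}{\delta}+A\sqrt{\frac{k}{\tau\delta}}.$$

## 5 Truncation Schedules

We study IRLS in its plain form. From an initial model $w^0$ at distance $R=\|w^0-w^*\|$, it repeats two steps.

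1. **Reweighing:** Set $s_i^t=\min\{1/|r_i(w^t)|,\,M_t\}$ and $S^t=\mathrm{diag}(s^t)$.
2. **Weighted Least Squares:** Set $w^{t+1}=(XS^tX^\top)^{-1}XS^ty$.

Two informal examples explain where the square root comes from.

*One fake model:* Suppose a fake model fits a fraction $p$ of the points, and $w^t$ lands on it. These points all receive weight $M_t$, so the next step has length $O(1/(pM_t))$. However, their weights fall as the iterate moves away.

*A chain of fake models:* The adversary can instead divide $B$ into blocks containing fractions $p_0,p_1,\dots$ of the data and give each block its own fake model. If $w^t$ lands on the $t$-th fake model for every $t$, the distance travelled is $O(\sum_t1/(p_tM_t))$. Subject to $\sum_tp_t=\alpha$, this sum has minimum $(\sum_tM_t^{-1/2})^2/\alpha$.

We will prove that such a chain exists and that no adversary does substantially better.

## 6 IRLS Descends Faster than its Smoothness Constant Suggests

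We first recall the majorization view of IRLS [14, §6]. Define the scaled Huber loss

$$f_\delta(r)=\min_{\sigma\ge\delta}\frac12\Big(\frac{r^2}\sigma+\sigma\Big),\qquad \ell_\delta(w)=\frac1n\sum_if_\delta(r_i(w)),$$

and let $\ell_0(w)=\frac1n\sum_i|r_i(w)|$. The function $\ell_\delta$ is convex in $w$, nondecreasing in $\delta$, and satisfies $\ell_0\le\ell_\delta\le\ell_0+\delta/2$. Put

$$\delta_t=1/M_t,\quad F_t=\ell_{\delta_t}(w^t),\quad g_t=\nabla\ell_{\delta_t}(w^t),\quad H_t=H_{\delta_t}(w^t),\quad D_t=g_t^\top H_t^{-1}g_t.$$

Fixing $\sigma_i=\max\{|r_i(w^t)|,\delta_t\}$ gives a quadratic majorizer of $\ell_{\delta_t}$. At $w^t$ it has value $F_t$, gradient $g_t=\frac1n\sum_ix_ir_i(w^t)/\sigma_i$ and Hessian $H_t$. IRLS minimizes it, so $w^{t+1}=w^t-H_t^{-1}g_t$. For a nondecreasing schedule this gives

$$F_{t+1}\le F_t-D_t/2. \tag{3}$$

Throughout, we work on the event $\frac n2I\preceq XX^\top\preceq2nI$, which has high probability. On this event $\ell_0$ is $\sqrt2$-Lipschitz, and

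$$\|g_t\|^2\le2,\qquad \|g_t\|^2\le D_t\,\lambda_{\max}(H_t)\le2D_t/\delta_t. \tag{4}$$

Combining (3) and (4) yields the usual descent inequality

$$\sum_{t<T}\frac{\|g_t\|^2}{M_t}\le4(F_0-F_T). \tag{5}$$

Our first theorem takes the square root of both the truncation level and the decrease.

**Theorem 1.** *Let $T$ be admissible. With high probability, for every $y\in\mathbb R^n$, every $w^0$ and every nondecreasing schedule,*

$$\sum_{t<T}\frac{\|g_t\|^2}{\sqrt{M_t}}\le C(\log T)^{5/2}\sqrt{F_0-F_T}.$$

The theorem assumes nothing about the responses. Since it holds for all schedules at once, it also covers schedules computed from the data.

## 7 Convergence Analysis

The next two theorems form the square-root law.

**Theorem 2.** *Let $T$ be admissible and let $\mu=(1-2\alpha)/(8K)$. With high probability, the following holds for all $w^*,b,\xi,w^0$, all nondecreasing schedules and all $s\ge0$. If*

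$$\sum_{t=s}^{s+T-1}M_t^{-1/2}\ge C(\log T)^{5/2}\sqrt{R+1/M_0},$$

*then $\|w^t-w^*\|\le(1/M_s+4\nu)/\mu$ for every $t\ge s+T$.*

**Theorem 3.** *Let $T$ be admissible. With high probability, for all $w^*,\xi,w^0$ and all positive $M_0,\dots,M_{T-1}$, there is a corruption $b$ supported in $B$ such that*

$$\|w^t-w^0\|\le\frac{12}{\alpha}\Big(\sum_{j<T}M_j^{-1/2}\Big)^2\qquad\text{for all }t\le T,$$

*and $w^0$ is the ordinary least squares estimate of the corrupted data. In particular, if $\sum_{j<T}M_j^{-1/2}\le\frac15\sqrt{\alpha R}$, then $\|w^t-w^*\|>R/2$ for all $t\le T$.*

**Global Convergence** Theorem 2 allows any initialization. Unlike the guarantee for STIR, it does not require $M_0\le1/R$. Theorem 3 applies to any prescribed start, such as $w^0=0$, and also to the least squares start.

**Breakdown Point** Theorem 2 covers every $\alpha<1/2$. It uses the adversary model only through inequality (8) below. For Gaussian covariates and $\alpha<0.239$, that inequality holds for all sets $B$ at once, with a different $\mu$ [10]. In that range the theorem extends to a fully adaptive adversary.

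### 7.1 Consequences for Common Schedules

In this subsection $\xi=0$. The *halving time* is the first $t$ with $\|w^t-w^*\|\le R/2$. The *$\epsilon$-settling time* is the first $t$ from which all iterates stay within distance $\epsilon$ of $w^*$. Both are taken in the worst case over $b$. Each statement holds with high probability, provided that the horizon $T$ appearing in it is admissible.

**Corollary 4 (Fixed truncation).** *Let $R/\epsilon\ge C$ and $T=\lceil C\sqrt{R/\epsilon}\,\log^{5/2}(R/\epsilon)\rceil$. The fixed truncation $M=1/(\mu\epsilon)$ has $\epsilon$-settling time at most $T$. Every fixed truncation has $\epsilon$-settling time at least $c\sqrt{R/\epsilon}$.*

**Corollary 5 (Polynomial schedules).** *Let $M_t=M_0(t+1)^\beta$ with $M_0R\ge C$.*

1. *If $0\le\beta<2$, the halving time lies between $c(M_0R)^{1/(2-\beta)}$ and $T=\lceil C(M_0R\log^5(M_0R))^{1/(2-\beta)}\rceil$.*
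2. *If $\beta>2$, the halving time exceeds any given admissible $T$.*

Thus for $\beta>2$ the halving time grows without bound as more data is collected.

The last corollary concerns the rule of Daubechies, DeVore, Fornasier and Güntürk [8], in the form given in [15, eq. (6)]. Let $\varrho(w)$ be the $(\alpha n+1)$-th largest of the numbers $|r_i(w)|$. The rule sets $1/M_t=\min_{j\le t}\varrho(w^j)/n$.

**Corollary 6.** *If $n\ge Cd^2\log^7n$, the halving time of this rule lies between $c\sqrt n$ and $T=\lceil C\sqrt n\log^{5/2}n\rceil$.*

### 7.2 Proof Outline - the Amortization Strategy

We group together the iterations whose decrements $D_t$ are comparable and whose truncation levels are comparable. By (3), the loss falls by a definite amount between consecutive members of a group. Since the loss is Lipschitz, the models in a group are separated in the sense of (2), whatever path the algorithm takes between them.

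AWSS then bounds the total smoothness constant over the group. By (4), an iteration with a large gradient and a small decrement has a large smoothness constant, so there are few such iterations.

### 7.3 Establishing AWSS

Suppose one data point has residual at most $\rho$ at two models $w_a$ and $w_b$. Then $|\langle x_i,w_a-w_b\rangle|\le2\rho$. This condition does not involve $y_i$, so the adversary cannot influence it, and (1) makes it rare. A second-moment count in the style of Córdoba [7] then bounds how many models an average point can fit.

The count must hold uniformly over all $k$-tuples of models. Treating each pair separately would need about $dk^2$ samples. We reduce this to about $dk$ by randomly subsampling the models, a device familiar from Clarkson and Shor [6]. Complete proofs are in the appendices.

## 8 Conclusion and Future Work

Under a random design, the worst-case progress of truncated IRLS is governed by $\sum_tM_t^{-1/2}$. The gradient variant STIR-GD of [14] takes steps of length $O(1/M_t)$, so it needs $\sum_t1/M_t=\Omega(R)$ on every instance. Solving the least squares problems exactly therefore gives a quadratic gain when the truncation is set too high.

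Three questions remain open.

- Our bounds differ by a factor $(\log T)^{5/2}$, which leaves the critical exponent $\beta=2$ unresolved.
- The bounds match only for horizons up to about $n/d$. We do not know the worst-case delay when $\sqrt{MR}\gg n/d$.
- The chain of fake models needs a predictable trajectory. It would be interesting to know whether random step lengths can replace staging.

## References

[1] A. Aravkin, J. Burke, D. He. IRLS for sparse recovery revisited: examples of failure and a remedy. arXiv:1910.07095, 2019.

[2] A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.* 25, 2015.

[3] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

[4] T. Chan, P. Mulet. On the convergence of the lagged diffusivity fixed point method in total variation image restoration. *SIAM J. Numer. Anal.* 36, 1999.

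[5] P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

[6] K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[7] A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99, 1977.

[8] I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.* 63, 2010.

[9] A. Ene, A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. *ICML*, 2019.

[10] S. Karmalkar, E. Price. Compressed sensing with adversarial sparse noise via L1 regression. *SOSA*, 2019.

[11] H. Kuhn. A note on Fermat's problem. *Math. Programming* 4, 1973.

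[12] C. Kümmerle, T. Masak, D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

[13] C. Kümmerle, C. Mayrink Verdun, D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *NeurIPS*, 2021.

[14] B. Mukhoty, G. Gopakumar, P. Jain, P. Kar. Globally-convergent iteratively reweighted least squares for robust regression problems. *AISTATS*, 2019. arXiv:2006.14211.

[15] L. Peng, C. Kümmerle, R. Vidal. Global linear and local superlinear convergence of IRLS for non-smooth robust regression. *NeurIPS*, 2022.

[16] L. Peng, C. Kümmerle, R. Vidal. On the convergence of IRLS and its variants in outlier-robust estimation. *CVPR*, 2023.

[17] K. Pillutla, S. Kakade, Z. Harchaoui. Robust aggregation for federated learning. arXiv:1912.13445.

[18] D. Straszak, N. Vishnoi. IRLS and slime mold: equivalence and convergence. arXiv:1601.02712, 2016.

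[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

## A Supporting Results

Throughout the appendices, $T$ is admissible and $L=\log T$. We write $P$ for the law of $x$ and $P_n$ for the empirical law of the covariates. We use two published results.

**Singular values** [19, Theorem 5.39]. Fix $V\subseteq[n]$ with $|V|=m\ge d$. With probability at least $1-2e^{-cu^2}$, all singular values of $X_V$ lie within $C\sqrt d+u$ of $\sqrt m$. In particular, if $m\ge Cd$, then with probability at least $1-2e^{-cm}$,

$$\tfrac m2I\preceq X_VX_V^\top\preceq2mI. \tag{6}$$

**Relative deviations** [3, Theorem 5.1]. Let $\mathcal U$ be a class of sets that induces at most $\Pi$ subsets on any $2n$ points, and put $\gamma=\log(4\Pi/\eta)/n$. With probability at least $1-\eta$, every $U\in\mathcal U$ satisfies $P_n(U)-P(U)\le2\sqrt{\gamma P_n(U)}$. Hence

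$$P_n(U)\le2P(U)+4\gamma. \tag{7}$$

**Lemma 7.** *With high probability, every $V\subseteq[n]$ satisfies $\lambda_{\max}(X_VX_V^\top)\le CL(|V|+n/T)$.*

*Proof.* Let $m=\lceil n/T\rceil\ge d$. There are at most $(eT)^m$ sets of size $m$. Apply the singular value bound to each with $cu^2=m\log(eT)+m$. With probability at least $1-2e^{-m}$, all of them satisfy $\lambda_{\max}(X_VX_V^\top)\le CLm$. An arbitrary $V$ is covered by $\lceil|V|/m\rceil$ such sets. ∎

For $j\ge2$, let $\mathcal U_j$ be the class of sets

$$\{x:\ |\langle x,v_a-v_b\rangle|\le1\text{ for some }a\ne b\},\qquad v_1,\dots,v_j\in\mathbb R^d.$$

**Lemma 8.** *With high probability, $P_n(U)\le2P(U)+8j/T$ for all $2\le j\le T$ and all $U\in\mathcal U_j$.*

*Proof.* Given $2n$ points, the subset induced by $U$ is determined by the truth values of at most $N=2nj^2$ inequalities $\langle x,v_a-v_b\rangle\le1$. These are affine in $p=jd$ unknowns. The bound on the number of cells in a hyperplane arrangement gives

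$$\Pi\le(eN/p)^p=(2enj/d)^{jd}.$$

Put $\kappa=n/(dT)\ge C_0\log T$. For large $C_0$ we have $\log(2e\kappa T^2)\le\kappa$, so $\log\Pi\le jn/T$. Apply (7) with $\eta=4e^{-jn/T}$, for which $\gamma\le2j/T$. The failure probabilities sum over $j$ to at most $8e^{-2n/T}$. ∎

The next lemma is the standard sharpness property of the absolute loss.

**Lemma 9.** *With high probability,*

$$\frac1n\sum_{i\in G}|\langle x_i,v\rangle|-\frac1n\sum_{i\in B}|\langle x_i,v\rangle|\ge\mu\|v\|\quad\text{for all }v. \tag{8}$$

*Consequently, for all $b,\xi,w$,*

$$\ell_0(w)-\ell_0(w^*)\ge\mu\|w-w^*\|-2\nu. \tag{9}$$

*Proof.* For a unit vector $v$, condition (1) with $a=1/(2K)$ gives $\mathbb E|\langle x,v\rangle|\ge1/(4K)$. So the left side of (8) has mean at least $2\mu$. By the sub-Gaussian Hoeffding inequality, it is at least $3\mu/2$ with probability at least $1-2e^{-c\mu^2n}$.

Take a union bound over a $(\mu/3)$-net of the sphere with at most $(9/\mu)^d$ points. The left side of (8) is $\sqrt2$-Lipschitz in $v$, so (8) follows.

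For (9), put $v=w-w^*$. The difference $|r_i(w)|-|r_i(w^*)|$ is at least $|\langle x_i,v\rangle|-2|\xi_i|$ for $i\in G$, and at least $-|\langle x_i,v\rangle|$ for $i\in B$. ∎

## B Establishing AWSS - Supplementary Details

We work on the events of Lemmas 7 and 8.

**Lemma 10 (Incidence Bound).** *Let $y$ be arbitrary, and let $w_1,\dots,w_k$ satisfy (2), with $k\le T$. For $\rho\ge\delta$, put $N_i=|\{a:|r_i(w_a)|\le\rho\}|$. Then*

$$\frac1n\sum_iN_i\le C\Big(L+\sqrt{Lk\rho/\tau}\Big).$$

*Proof.* For $a<b$, let $\pi_{ab}=\mathbb P(|\langle x,w_a-w_b\rangle|\le2\rho)$. We claim that

$$\pi_{ab}\le\frac{4K\rho}{(b-a)\tau}.$$

If $\|w_a-w_b\|\ge\rho$, then (2) gives $(b-a)\tau\le2\|w_a-w_b\|$, and the claim follows from (1). Otherwise $(b-a)\tau\le2\rho$, and the claimed bound exceeds $1$. Summing over pairs,

$$Q:=\sum_{a<b}\pi_{ab}\le CLk\rho/\tau.$$

Fix an integer $h\ge3$. Form a random set $J\subseteq[k]$ by keeping each index independently with probability $q=3/h$, and let

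$$U_J=\{x:\ |\langle x,w_a-w_b\rangle|\le2\rho\text{ for some distinct }a,b\in J\}.$$

This set is empty if $|J|\le1$, and belongs to $\mathcal U_{|J|}$ otherwise. Lemma 8 and a union bound over pairs give

$$\mathbb E_JP_n(U_J)\le2\,\mathbb E_JP(U_J)+\frac{8\,\mathbb E|J|}{T}\le2q^2Q+8q.$$

Now suppose $N_i\ge h$, and choose $h$ indices counted by $N_i$. If $J$ contains two of them, then $x_i\in U_J$ by the triangle inequality. The probability that it contains at most one is

$$(1-q)^h+3(1-q)^{h-1}\le e^{-3}+3e^{-2}<\tfrac12.$$

Therefore

$$\frac1n|\{i:N_i\ge h\}|\le2\,\mathbb E_JP_n(U_J)\le\frac{36Q}{h^2}+\frac{48}h.$$

The left side is also at most $1$. Summing over $1\le h\le k$,

$$\frac1n\sum_iN_i\le2+\int_0^\infty\min\Big\{1,\frac{36Q}{h^2}\Big\}\,dh+48\log k=2+12\sqrt Q+48\log k.\qquad∎$$

**Lemma 11.** *With high probability, $X$ has AWSS at level $A=CL^{3/2}$ up to horizon $T$.*

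*Proof.* Let $V_a(\rho)=\{i:|r_i(w_a)|\le\rho\}$. Since $1/\max\{|r|,\delta\}=\int_\delta^\infty\mathbf 1\{|r|\le\rho\}\,\rho^{-2}d\rho$, we have

$$H_\delta(w_a)=\frac1n\int_\delta^\infty X_{V_a(\rho)}X_{V_a(\rho)}^\top\,\frac{d\rho}{\rho^2}.$$

Apply Lemma 7 inside the integral and sum over $a$. As $\sum_a|V_a(\rho)|=\sum_iN_i$ and $k\le T$, Lemma 10 gives

$$\sum_a\lambda_{\max}(H_\delta(w_a))\le CL\int_\delta^\infty\Big(L+\sqrt{\frac{Lk\rho}\tau}\Big)\frac{d\rho}{\rho^2}\le\frac{CL^2}\delta+CL^{3/2}\sqrt{\frac k{\tau\delta}}.\qquad∎$$

## C Convergence Analysis - Supplementary Details

### C.1 Proof of Theorem 1

Let $A=CL^{3/2}$ be the AWSS level from Lemma 11. Put

$$z_t=\|g_t\|^2\sqrt{\delta_t},\qquad \Gamma=\sum_{t<T}D_t.$$

By (3), $\Gamma\le2(F_0-F_T)$. So it suffices to prove

$$\sum_{t<T}z_t\le\big(4+9A\lceil2\log_2T\rceil\big)\sqrt\Gamma. \tag{10}$$

If $\Gamma=0$, all the gradients vanish. Assume $\Gamma>0$.

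**Extreme iterations.** The two bounds in (4), together with their geometric mean, give

$$z_t\le2\min\Big\{\sqrt{\delta_t},\ \sqrt{D_t},\ D_t/\sqrt{\delta_t}\Big\}.$$

The iterations with $\min\{\delta_t,D_t\}\le\Gamma/T^2$ contribute at most $T\cdot2\sqrt\Gamma/T=2\sqrt\Gamma$. Those with $\delta_t>\Gamma$ contribute at most $2\sum_tD_t/\sqrt\Gamma=2\sqrt\Gamma$.

**Grouping.** Every remaining iteration has both $\delta_t$ and $D_t$ in $(\Gamma/T^2,\Gamma]$. Partition these iterations into at most $\lceil2\log_2T\rceil^2$ groups, on each of which

$$\delta<\delta_t\le2\delta,\qquad D<D_t\le2D$$

for some $\delta,D$. Fix a group, and let $t_1<\dots<t_k$ be its members.

**Separation.** For $a<b$, inequality (3) and the bounds $\ell_0\le\ell_{\delta_t}\le\ell_0+\delta_t/2$ give

$$\frac{(b-a)D}2\le F_{t_a}-F_{t_b}\le\ell_0(w^{t_a})+\delta-\ell_0(w^{t_b})\le\sqrt2\,\|w^{t_a}-w^{t_b}\|+\delta.$$

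Hence the models $w^{t_a}$ satisfy (2) with $\tau=D/3$.

**Amortization.** Within the group $\delta_t>\delta$, so $H_t\preceq H_\delta(w^t)$. By (4) and AWSS,

$$\sum_a\|g_{t_a}\|^2\le2D\sum_a\lambda_{\max}(H_\delta(w^{t_a}))\le\frac{2A^2D}\delta+2\sqrt3\,A\sqrt{\frac{kD}\delta}.$$

The left side is also at most $2k$, and $\min\{2k,\,2A^2D/\delta\}\le2A\sqrt{kD/\delta}$. So the left side is at most $6A\sqrt{kD/\delta}$. Since $\delta_{t_a}\le2\delta$,

$$\sum_az_{t_a}\le9A\sqrt{kD}\le9A\Big(\sum_aD_{t_a}\Big)^{1/2}.$$

Summing over the groups with the Cauchy–Schwarz inequality proves (10). ∎

### C.2 Proof of Theorem 2

We work on the events of Theorem 1 and Lemma 9. Write $\ell^*=\ell_0(w^*)$ and $e_t=\|w^t-w^*\|$. We first show that

$$F_t-\ell^*>\delta_t+2\nu\quad\Longrightarrow\quad\|g_t\|\ge\mu/2. \tag{11}$$

Let $\theta=F_t-\ell_{\delta_t}(w^*)$, so that $\theta\ge F_t-\ell^*-\delta_t/2$. The hypothesis of (11) gives $\theta>\delta_t/2+2\nu$, and in particular $e_t>0$. Inequality (9) gives $\theta\ge\mu e_t-2\nu-\delta_t/2$. Adding the two, $2\theta>\mu e_t$. Convexity gives $\theta\le\|g_t\|e_t$, and (11) follows.

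Suppose that $F_{s+T}-\ell^*>\delta_s+2\nu$. Both $F_t$ and $\delta_t$ are nonincreasing, so (11) applies whenever $s\le t<s+T$. Moreover,

$$F_s-F_{s+T}\le F_0-\ell^*\le\sqrt2R+\delta_0/2.$$

Theorem 1, applied to the run that starts at $w^s$, now gives

$$\frac{\mu^2}4\sum_{t=s}^{s+T-1}M_t^{-1/2}\le CL^{5/2}\sqrt{R+\delta_0}.$$

This contradicts the hypothesis of Theorem 2 when its constant is large enough. Hence $F_t-\ell^*\le\delta_s+2\nu$ for all $t\ge s+T$. By (9), $\mu e_t\le\delta_s+4\nu$ for these $t$. ∎

## D A Chain of Fake Models

We prove Theorem 3. Each fake model influences every iteration, so the chain cannot be built one link at a time. We obtain it as a fixed point.

**Blocks.** Fix $3T$ disjoint subsets of $B$, called cells, each of size

$$m=\Big\lfloor\frac{\alpha n}{3T}\Big\rfloor\ge\frac{\alpha n}{4T}.$$

All cells satisfy (6) with probability at least $1-6Te^{-cm}$, which is high probability for admissible $T$. The rest of the proof is deterministic.

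Let $\Sigma=\sum_{t<T}M_t^{-1/2}$. For $t<T$, form disjoint blocks $B_t$, where $B_t$ is a union of $\lceil TM_t^{-1/2}/\Sigma\rceil$ cells. This uses at most $2T$ cells, so we can reserve one further cell $Z$. By (6),

$$X_{B_t}X_{B_t}^\top\succeq\frac{|B_t|}2I\succeq\frac{\alpha n}{8\Sigma\sqrt{M_t}}\,I. \tag{12}$$

**Candidate trajectories.** Put $a_t=12\Sigma/(\alpha\sqrt{M_t})$, and consider the compact convex set

$$\mathcal K=\{\Delta=(\Delta_0,\dots,\Delta_{T-1}):\ \Delta_t\in\mathbb R^d,\ \|\Delta_t\|\le a_t\}.$$

For $\Delta\in\mathcal K$, let $u^t=w^0+\sum_{j<t}\Delta_j$. Define responses $y(\Delta)$ by

$$y_i=\begin{cases}\langle x_i,u^t\rangle,&i\in B_t,\\ \langle x_i,\tilde w\rangle,&i\in Z,\\ \langle x_i,w^*\rangle+\xi_i,&\text{otherwise,}\end{cases}$$

where

$$\tilde w=(X_ZX_Z^\top)^{-1}\Big(XX^\top w^0-\sum_{i\notin Z}x_iy_i\Big).$$

These responses are continuous in $\Delta$ and are corrupted only within $B$. The choice of $\tilde w$ gives $Xy=XX^\top w^0$, so $w^0$ is the ordinary least squares estimate.

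**The fixed point.** Let $\Phi_t(\Delta)=-H^{-1}g$ be the step that IRLS would take from $u^t$, with responses $y(\Delta)$ and truncation $M_t$. The weights are positive and continuous in $\Delta$, so $\Phi_t$ is continuous.

At $u^t$, every point of $B_t$ has residual zero and hence weight $M_t$. By (12), $H\succeq\frac{\alpha\sqrt{M_t}}{8\Sigma}I$. Since $\|g\|\le\sqrt2$,

$$\|\Phi_t(\Delta)\|\le\frac{8\sqrt2\,\Sigma}{\alpha\sqrt{M_t}}\le a_t.$$

Thus $\Phi=(\Phi_t)_{t<T}$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point $\Delta$.

Run IRLS on $y(\Delta)$ from $w^0=u^0$. If $w^t=u^t$, then $w^{t+1}=u^t+\Phi_t(\Delta)=u^{t+1}$. So $w^t=u^t$ for all $t\le T$, and

$$\|w^t-w^0\|\le\sum_{j<T}a_j=12\Sigma^2/\alpha.\qquad∎$$

**Remark 12.** The argument is unchanged if the truncation used at step $t$ is any finite continuous function of $\Delta$ that is at least $M_t$ on $\mathcal K$.

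## E Common Schedules - Supplementary Details

In each proof, the lower bound uses a horizon $T'$ with $2\le T'\le T$. Such a horizon is also admissible.

### E.1 Proof of Corollary 4

The upper bound is Theorem 2 with $s=0$ and $1/M=\mu\epsilon\le R$. For the lower bound, put $c_0=\alpha/(48K)$.

**Case 1: $M\epsilon\ge c_0$.** Let $T'=\lfloor\frac15\sqrt{\alpha c_0R/\epsilon}\rfloor$. Then $T'/\sqrt M\le\frac15\sqrt{\alpha R}$. Theorem 3 gives a corruption with $\|w^{T'}-w^*\|>R/2\ge\epsilon$.

**Case 2: $M\epsilon<c_0$.** Fix a unit vector $v$. As in Lemma 9, with high probability $\frac1n\sum_{i\in B}|\langle x_i,v\rangle|\ge\alpha/(8K)$. For $i\in B$, set

$$b_i=\Lambda\,\mathrm{sign}\langle x_i,v\rangle,\qquad \Lambda=1/M+\epsilon\max_j\|x_j\|.$$

Suppose $\|w^t-w^*\|\le\epsilon$. The points in $B$ contribute $-\frac1n\sum_{i\in B}x_i\,\mathrm{sign}\langle x_i,v\rangle$ to $g_t$, a vector of norm at least $\alpha/(8K)$. The points in $G$ contribute a vector of norm at most $2M\epsilon$. Since $\lambda_{\max}(H_t)\le2M$,

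$$\|w^{t+1}-w^t\|\ge\frac{\|g_t\|}{2M}\ge\frac\alpha{16KM}-\epsilon>2\epsilon.$$

So no two consecutive iterates lie within $\epsilon$ of $w^*$, and the settling time is infinite. ∎

### E.2 Proof of Corollary 5

For $0\le\beta<2$ and every integer $N\ge1$,

$$\frac{N^{1-\beta/2}}{\sqrt{M_0}}\le\sum_{t<N}M_t^{-1/2}\le\frac{N^{1-\beta/2}}{(1-\beta/2)\sqrt{M_0}}.$$

With $N=T$, the left inequality verifies the hypothesis of Theorem 2 for $s=0$. Hence $\|w^T-w^*\|\le1/(\mu M_0)\le R/2$. With $N=T'=\lfloor c(M_0R)^{1/(2-\beta)}\rfloor$, the right side is at most $\frac15\sqrt{\alpha R}$, and Theorem 3 applies.

For $\beta>2$, the whole series is at most $C/\sqrt{M_0}$. This is at most $\frac15\sqrt{\alpha R}$ once $M_0R$ is large enough, so Theorem 3 applies to any admissible $T$. ∎

### E.3 Proof of Corollary 6

The hypothesis makes $n$ large and $T$ admissible. By (1) and Lemma 8 with $j=2$, every unit vector $v$ satisfies

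$$P_n\big(|\langle x,v\rangle|\le\mu/2\big)\le K\mu+16/T\le(1-2\alpha)/2.$$

So at least $n/2>\alpha n$ points of $G$ have $|\langle x_i,v\rangle|>\mu/2$. Hence, for all $w$ and $b$,

$$\varrho(w)\ge\frac\mu2\|w-w^*\|. \tag{13}$$

**Upper bound.** One of the $\alpha n+1$ largest absolute residuals belongs to $G$. So $\varrho(w^0)\le\sqrt{2n}\,R$, and $1/M_0\le R\sqrt{2/n}\le\mu R/2$.

Suppose $\|w^t-w^*\|>R/2$ for all $t\le T$. By (13), $1/M_t\ge\mu R/(4n)$ for these $t$. The hypothesis of Theorem 2 then holds with $s=0$, which gives $\|w^T-w^*\|\le1/(\mu M_0)\le R/2$. This is a contradiction.

**Lower bound.** Run the construction of Appendix D with the constant level $\bar M$ and the horizon $T'$ given by

$$\bar M=\frac{n\sqrt{\alpha/6}}R,\qquad T'=\Big\lfloor\tfrac15\sqrt{\alpha R\bar M}\Big\rfloor\ge c\sqrt n.$$

For every $\Delta\in\mathcal K$, all candidates $u^t$ lie within $12R/25$ of $w^0$. Along these candidates, with responses $y(\Delta)$, the rule prescribes the truncation $n/\min_{j\le t}\varrho(u^j)$. By (13) this is finite, and it is continuous in $\Delta$. By Remark 12, it remains to check that it is at least $\bar M$.

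Using (6) on the blocks,

$$\sum_{i\notin Z}r_i(w^0)^2\le2nR^2+\sum_t2|B_t|(R/2)^2\le3nR^2.$$

Since $|Z|\le\alpha n/6$, at least $\alpha n/2$ of the $\alpha n+1$ largest absolute residuals lie outside $Z$. Thus $\varrho(u^0)^2\le6R^2/\alpha$, and the prescribed truncation is at least $n/\varrho(u^0)\ge\bar M$. The fixed point therefore gives a corruption for which $\|w^t-w^*\|>R/2$ for all $t\le T'$. ∎
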